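\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\mr}{\mathbb{R}}

\begin{document}
\title[Beckner inequalities and integral curvature bounds]{Beckner inequalities for log-concave weighted Gaussian measures under integral curvature bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\mu_w\propto w(x)e^{-|x|^2/2}dx$ be a probability measure on a convex domain, with $H=\mathbb I-\nabla^2\log w$ positive definite. For $1\le p<q$ and $q\ge2$, the generalized Beckner inequality of Lam, Lu and Russanov bounds $\|f\|_q^2-\|f\|_p^2$ by $(q-p)\|H^{-1}\|_\infty\|\nabla f\|_q^2$. We show that $\|H^{-1}\|_\infty$ can be replaced, with no additional factor, by $\sup_{|e|=1}\|\langle H^{-1}e,e\rangle\|_{L^r(\mu_w)}$ for an explicit finite $r=r(p,q)$. For $q=2$ the exponent is $p/(2-p)$, which is within a factor $9/8$ of the best possible. If the $L^r$ norm of the largest eigenvalue of $H^{-1}$ is used instead, the exponent $q^2/(2(q-p))-1$ suffices, and it is asymptotically optimal as $q^2/(q-p)\to\infty$. As an application, all even log-concave perturbations of $\exp(-\sum|x_i|^\gamma/\gamma)dx$, $1<\gamma\le2$, satisfy the Lata\l a--Oleszkiewicz inequality with a constant depending only on $\gamma$.
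\end{abstract}
\maketitle

\section{Introduction}

Let $\Sigma\subset\mr^n$ be open and convex, and let $w\in C^2(\Sigma)$ be a positive weight for which
\[
d\mu_w=\frac{w(x)e^{-|x|^2/2}\,dx}{\int_\Sigma w(x)e^{-|x|^2/2}\,dx}
\]
is a probability measure. We write $\|\cdot\|_s$ for the norm of $L^s(\mu_w)$. Our standing assumption is that
\[
H(x):=\mathbb I-\nabla^2\log w(x)\quad\text{is positive definite for every }x\in\Sigma.\tag{H}\label{H}
\]
No uniform lower bound is required. Let $\rho(x)$ be the smallest eigenvalue of $H(x)$. We measure the curvature through the two quantities
\[
M_r(w):=\sup_{|e|=1}\big\|\langle H^{-1}e,e\rangle\big\|_r,\qquad N_r(w):=\|1/\rho\|_r .
\]
Both are nondecreasing in $r$. Let $K_w$ be the largest constant with $-\nabla^2\log w\ge K_w\mathbb I$ on $\Sigma$. If $K_w>-1$, then
\begin{equation}\label{chain}
M_r(w)\le N_r(w)\le\frac1{1+K_w}.
\end{equation}

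Under the assumption $K_w>-1$, Lam, Lu and Russanov \cite[Theorem 1.1]{LLR} extended Beckner's inequality \cite{Bec} to
\begin{equation}\label{old}
\frac{\|f\|_q^2-\|f\|_p^2}{q-p}\le\frac1{1+K_w}\|\nabla f\|_q^2,\qquad 1\le p<q .
\end{equation}
Their proof uses H\"older's inequality with exponent $q/2$, and so requires $q\ge2$. This restriction is not in their statement, but Theorem \ref{T3} shows that it is necessary.

This paper has three aims: to replace the worst-case curvature in \eqref{old} by an average taken one direction at a time, to determine how much integrability this requires, and to apply the result to weights for which \eqref{old} is not sharp or gives nothing.

\medskip

Our main result is the following.

\begin{theorem}\label{T1}
Assume \eqref{H}. Let $1\le p<q$ and $q\ge2$, and set
\begin{equation}\label{r}
r=r(p,q)=\frac p{2-p}\quad\text{if }q=2,\qquad r=r(p,q)=\frac{8q^2}{q-\max\{p,2\}}\quad\text{if }q>2 .
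\end{equation}
If $M_r(w)<\infty$, then every locally Lipschitz $f\in L^p(\mu_w)$ satisfies
\begin{equation}\label{main}
\frac{\|f\|_q^2-\|f\|_p^2}{q-p}\le M_r(w)\,\|\nabla f\|_q^2 .
\end{equation}
\end{theorem}

The inequality extends by completion to the Sobolev space used in \cite{LLR}. By \eqref{chain} it contains \eqref{old} for all $q\ge2$. It also covers weights with $K_w=-1$, including measures with exponential tails, which satisfy no logarithmic Sobolev inequality.

For the larger constant $N_r(w)$ we obtain a better exponent when $q>2$.

\begin{theorem}\label{T2}
Assume \eqref{H}. Let $1\le p<q$ and $q\ge2$, and set $r_*=\frac{q^2}{2(q-p)}-1$. If $N_{r_*}(w)<\infty$, then every locally Lipschitz $f\in L^p(\mu_w)$ satisfies
\[
\frac{\|f\|_q^2-\|f\|_p^2}{q-p}\le N_{r_*}(w)\,\|\nabla f\|_q^2 .
\]
\end{theorem}

Let us compare these statements with earlier work. For $(p,q)=(1,2)$, Theorem \ref{T2} is Veysseire's harmonic mean bound for the spectral gap \cite{Vey}; see \cite{KM} for weights and boundaries. The matrix form of that bound follows from the same computation on the first eigenfunction, which also appears in \cite{Kla}. We claim no novelty for this pair of exponents. As $p$ goes from $1$ to $q=2$, Theorem \ref{T1} connects that bound with the Bakry--\'Emery criterion \cite{BE}.

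The closest result for $q=2$ and $1<p<2$ is due to Dolbeault, Nazaret and Savar\'e \cite{DNS}. They replace $1+K_w$ by the bottom of the spectrum of $-(2-p)\mathbf L_w+\rho$, where
\[
\mathbf L_w=\Delta-x\cdot\nabla+\nabla\log w\cdot\nabla .
\]
Their criterion allows some negative curvature. However, this eigenvalue is at most $\int\rho\,d\mu_w$, which can tend to $0$ as $n\to\infty$ while $M_r(w)$ stays bounded. This happens for the measures of Corollary \ref{C2} below with $\varphi=0$ and $\gamma<2$. The proof of Theorem \ref{T2} extends their criterion to $q>2$.

Other approaches start from a logarithmic Sobolev inequality: Aida and Stroock \cite{AS} treat $2\le p<q$, and Arnold, Bartier and Dolbeault \cite{ABD} treat $q=2$. By the recent preprint \cite{OA}, such an inequality holds for every subgaussian log-concave measure, up to a universal factor. These approaches need Gaussian tails, whereas Theorem \ref{T1} does not.

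\medskip

Next we turn to the size of the exponents. Note that $M_r=N_r$ when $n=1$.

\begin{theorem}\label{T3}
Let $1\le p<q$.
\begin{enumerate}
\item[(i)] Let $q\ge2$ and $r>0$. If \eqref{main} holds for all weights on $\mr$ that satisfy \eqref{H} and $M_r(w)<\infty$, then
\begin{equation}\label{low}
r\ge\frac{2q(p+q)}{9(q-p)}-\frac13
\qquad\text{and}\qquad
(2r+1)\Big(\frac{\pi(2r+1)}2\Big)^{1/r}\ge\frac{q^2}{q-p}.
\end{equation}
\item[(ii)] If $q<2$ and $w\equiv1$ on $\mr^n$, there is no finite $C$ such that $\|f\|_q^2-\|f\|_p^2\le C\|\nabla f\|_q^2$ for all bounded Lipschitz $f$.
\end{enumerate}
\end{theorem}

For $q=2$ the first bound reads $r\ge\frac{7p+2}{9(2-p)}$. So $p/(2-p)$ is optimal at $p=1$ and always within a factor $9/8$ of the optimum. The two bounds together give $r\ge(1-o(1))r_*$ as $q^2/(q-p)\to\infty$.

For $q>2$, the exponent \eqref{r} has the optimal order $q^2/(q-p)$ if $p\ge2$ or $q\ge3$. It tends to infinity as $q\downarrow2$ with $p<2$ fixed, while $r_*$ stays bounded. We do not know whether Theorem \ref{T1} holds with $r_*$ for $q>2$.

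\medskip

Finally, we give two applications. The first shows that \eqref{old} is sharp only for exceptional weights. For homogeneous weights it is a converse, up to rotation, to the sharpness statement for partial weights in \cite[Theorem 1.2]{LLR}.

\begin{corollary}\label{C1}
Assume $K_w>-1$. Let $1\le p<q$, $q\ge2$, and $r=r(p,q)$.
\begin{enumerate}
\item[(i)] We have $M_r(w)<1/(1+K_w)$, unless there is a unit vector $e$ with $H(x)e=(1+K_w)e$ for all $x\in\Sigma$. If $w$ is homogeneous of degree $\alpha\ge0$ on a cone, the exceptional case means that $\partial_ew\equiv0$.
\item[(ii)] If $w=x_1^{\alpha_1}\cdots x_n^{\alpha_n}$ on $(0,\infty)^n$ and $\alpha_*=\min_i\alpha_i>0$, then
\[
M_r(w)=\max_i\Big\|\frac{x_i^2}{x_i^2+\alpha_i}\Big\|_r\le\frac12\sqrt{1+\frac r{\alpha_*}} .
\]
\end{enumerate}
\end{corollary}

For the weights in (ii) and $q=2$, Lam, Lu and Russanov \cite{LLR2} showed that the best constant lies in $[1/2,p/2]$. For $1<p<2$, our bound is below $p/2$ once $\alpha_*>p/((2-p)(p^2-1))$. For every admissible pair $(p,q)$ it tends to $1/2$ as $\alpha_*\to\infty$.

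The second application concerns measures that need be neither uniformly log-concave nor products. Here the directional form of Theorem \ref{T1} is essential.

\begin{corollary}\label{C2}
Let $1<\gamma\le2$, and let $\varphi:\mr^n\to(-\infty,\infty]$ be even, convex and finite near $0$. Let $\mu$ be the probability measure proportional to $\exp(-\frac1\gamma\sum_i|x_i|^\gamma-\varphi(x))\,dx$. For $1\le p<q$, $q\ge2$ and bounded Lipschitz $f$, with norms taken with respect to $\mu$,
\[
\frac{\|f\|_q^2-\|f\|_p^2}{q-p}\le\frac{r(p,q)^{2/\gamma-1}}{\gamma-1}\,\|\nabla f\|_q^2 .
\]
In particular,
\begin{equation}\label{LO}
\|f\|_2^2-\|f\|_p^2\le\frac2{\gamma-1}\,(2-p)^{2-2/\gamma}\int|\nabla f|^2\,d\mu,\qquad1\le p<2 .
\end{equation}
\end{corollary}

For $\varphi=0$, inequality \eqref{LO} is, apart from the numerical constant, the theorem of Lata\l a and Oleszkiewicz \cite{LO}, in which the power of $2-p$ is optimal. For general even $\varphi$ and $1\le\gamma\le2$, Barthe and Klartag \cite{BK} bounded the Poincar\'e constant by $C(\log n)^{2/\gamma-1}$. For fixed $\gamma>1$, Corollary \ref{C2} gives the whole Beckner family with no dependence on $n$.

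Section 2 contains the proof of Theorem \ref{T1}. Section 3 combines it with the semigroup method to prove Theorem \ref{T2}. The examples behind Theorem \ref{T3} are in Section 4, and the corollaries are proved in Section 5.

\section{Beckner inequalities under a directional curvature bound---Proof of Theorem \ref{T1}}

\subsection{Reduction to smooth bounded domains}\label{red}

Exhaust $\Sigma$ by smooth bounded convex domains $\Omega\Subset\Sigma$. Restricting $w$ to $\Omega$ multiplies $M_r$ and $N_r$ by at most $\mu_w(\Omega)^{-1/r}$, which tends to $1$. By monotone convergence it suffices to prove Theorems \ref{T1} and \ref{T2} on each $\Omega$. There $\log w$ is a limit in $C^2(\overline\Omega)$ of smooth functions, and $|f|$ is a limit in $W^{1,q}(\Omega)$ of smooth positive functions.

In Sections 2 and 3 we therefore assume that $\Sigma$ is smooth, bounded and convex, that $\log w\in C^\infty(\overline\Sigma)$, and that $H>0$ on $\overline\Sigma$. Integrals are over $\Sigma$ with respect to $\mu_w$, and $\eta$ is the outer normal.

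The weighted Reilly formula \cite[Theorem 1.1]{KM} and the convexity of $\Sigma$ give
\begin{equation}\label{reilly}
\int(\mathbf L_wf)^2\ge\int\|\nabla^2f\|_F^2+\int\langle H\nabla f,\nabla f\rangle
\end{equation}
for smooth $f$ with $\partial_\eta f=0$, where $\|\cdot\|_F$ is the Frobenius norm. By elliptic regularity and density, \eqref{reilly} holds for all $f\in W^{2,2}(\Sigma)$ with this boundary condition.

\subsection{The case $q=2$}

We study a minimizer, in the spirit of Rothaus \cite{Rot}, and test its second variation with its own partial derivatives. This choice of test functions goes back to Casten and Holland \cite{CH} and Matano \cite{Mat}. In our problem the nonlocal part of the second variation has rank one, and this singles out one direction $e$.

\begin{proof}[Proof of Theorem \ref{T1} for $q=2$]
By continuity in $p$, we may assume $1<p<2$. Put $\epsilon=2-p$, fix $0<\lambda<1/M_r(w)$, and let
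\[
\Lambda=\inf_{h\in W^{1,2}(\Sigma)\setminus\{0\}}\frac{\epsilon\int|\nabla h|^2+\lambda\|h\|_p^2}{\|h\|_2^2}.
\]
By Rellich's theorem the infimum is attained at some $f\ge0$, which we normalize by $\|f\|_p=1$. We show that $f$ is constant. Then $\Lambda=\lambda$, and letting $\lambda\uparrow1/M_r(w)$ gives \eqref{main}.

The function $f$ is a weak solution of
\begin{equation}\label{EL}
\epsilon\,\mathbf L_wf=\lambda f^{p-1}-\Lambda f\quad\text{in }\Sigma,\qquad\partial_\eta f=0\quad\text{on }\partial\Sigma.
\end{equation}
The right side has at most linear growth and is locally H\"older continuous in $f$. Hence $f\in C^2(\overline\Sigma)$ by the $L^s$ and Schauder estimates.

The set $\{f=0\}\cap\Sigma$ may be nonempty, and $\nabla f=0$ on it. For $\tau>0$,
\[
(p-1)\int(f+\tau)^{p-2}|\nabla f|^2=-\int(f+\tau)^{p-1}\mathbf L_wf .
\]
Letting $\tau\downarrow0$, we find
\[
B:=(p-1)\int_{\{f>0\}}f^{p-2}|\nabla f|^2=-\int f^{p-1}\mathbf L_wf<\infty .
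\]
Set $Q=\int\langle H\nabla f,\nabla f\rangle$. Multiplying \eqref{EL} by $\mathbf L_wf$, integrating, and using \eqref{reilly}, we obtain
\begin{equation}\label{first}
\epsilon\int\|\nabla^2f\|_F^2+\epsilon Q\le\Lambda\int|\nabla f|^2-\lambda B .
\end{equation}

Now let $\psi=\partial_if\in C^1(\overline\Sigma)$. It vanishes almost everywhere on $\{f=0\}$, and $f^{p-2}\psi^2$ is integrable on $\{f>0\}$. Since $(|1+y|^p-1-py)/y^2$ is bounded on $\mr\setminus\{0\}$, dominated convergence gives
\[
\int|f+t\psi|^p=1+pt\int f^{p-1}\psi+\frac{p(p-1)}2t^2\int_{\{f>0\}}f^{p-2}\psi^2+o(t^2).
\]
The functional $\epsilon\int|\nabla h|^2+\lambda\|h\|_p^2-\Lambda\|h\|_2^2$ is nonnegative and vanishes at $h=f$. So its coefficient of $t^2$ along $h=f+t\psi$ is nonnegative:
\[
\epsilon\int|\nabla\psi|^2+\lambda(p-1)\int_{\{f>0\}}f^{p-2}\psi^2+\lambda\epsilon\Big(\int f^{p-1}\psi\Big)^2-\Lambda\int\psi^2\ge0 .
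\]
Summing over $i$ and comparing with \eqref{first}, we get
\begin{equation}\label{key}
Q\le\lambda|a|^2,\qquad a:=\int f^{p-1}\nabla f\in\mr^n .
\end{equation}

Suppose that $f$ is not constant. Then $Q>0$, so $a\ne0$. Let $e=a/|a|$. We have $\langle\nabla f,e\rangle^2\le\langle H\nabla f,\nabla f\rangle\langle H^{-1}e,e\rangle$ pointwise, and the exponent conjugate to $r$ is $p/(2p-2)$. The Cauchy--Schwarz and H\"older inequalities therefore give
\[
|a|^2=\Big(\int f^{p-1}\langle\nabla f,e\rangle\Big)^2\le Q\int f^{2p-2}\langle H^{-1}e,e\rangle\le Q\,\|f\|_p^{2p-2}M_r(w)=Q\,M_r(w).
\]
With \eqref{key} this yields $\lambda M_r(w)\ge1$, contrary to the choice of $\lambda$.
\end{proof}

\subsection{The case $q>2$}

We use a finite-step version of the argument of Aida and Stroock \cite{AS}. The steps nearest to $q$ lose a little, and the loss is recovered from later steps.

\begin{proof}[Proof of Theorem \ref{T1} for $q>2$]
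Let $f$ be smooth, positive and nonconstant, scaled so that $M_r(w)\|\nabla f\|_q^2=1$. The function $\phi(s)=\|f\|_s^2$ is nondecreasing for $s>0$. We must show that $\phi(q)-\phi(p)\le q-p$, so we may assume $\phi(q)>q-p$. Set
\[
\nu=\frac{q-2}2,\qquad J=\lceil\nu\rceil,\qquad D=q-\max\{p,2\},\qquad\delta=\frac D{16J},\qquad u=\frac{\nu\delta}{\phi(q)} .
\]
Since $D\le2\nu$, $\nu\le J\le q/2$ and $\phi(q)>16J\delta$, we have $q/r\le\delta\le1/8$ and $u\le1/16$.

Let $2\le s\le q$ and $s/2\le t\le s-\delta$. Then $\tilde p=2t/s$ lies in $[1,2)$, and $\tilde p/(2-\tilde p)=t/(s-t)\le r$. Apply the case $q=2$, with exponent $\tilde p$, to $f^{s/2}$. By H\"older's inequality,
\begin{equation}\label{step}
\begin{split}
\phi(s)^{s/2}-\phi(t)^{s/2}&\le\frac s2(s-t)M_r(w)\int f^{s-2}|\nabla f|^2\\
&\le\frac s2(s-t)\,\phi(s^*)^{(s-2)/2},
\end{split}
\end{equation}
where $s^*=\frac{q(s-2)}{q-2}=s-\frac{q-s}\nu$, and the last factor is $1$ if $s=2$. By the convexity of $y\mapsto y^{s/2}$, this implies
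\begin{equation}\label{step2}
\phi(s)-\phi(t)\le(s-t)\Big(\frac{\phi(s^*)}{\phi(t)}\Big)^{(s-2)/2}.
\end{equation}

For $0\le k\le16J$ put $s_k=q-k\delta$, $\nu_k=(s_k-2)/2$ and $\phi_k=\phi(s_k)$. Write $\Delta_k=\phi_k-\phi_{k+1}$. Note that $s_k^*\le s_k-\delta$ for $k\ge J$, and $s_k^*\le s_k-2\delta$ for $k\ge2J$. In particular, \eqref{step2} gives
\begin{equation}\label{exact}
\Delta_k\le\delta,\qquad J\le k<16J .
\end{equation}
We shall also use the elementary inequality
\begin{equation}\label{elem}
(1-y)^c\le\frac1{1+cy},\qquad0\le y<1,\quad c\ge0 .
\end{equation}

\emph{The steps $0\le k<J$.} Apply \eqref{step} with $(s,t)=(s_k,s_{k+1})$, and use $\phi(s_k^*)\le\phi_k$. With $y=\Delta_k/\phi_k$, inequality \eqref{elem} gives
\[
\frac{(\nu_k+1)y}{1+\nu_ky}\le1-(1-y)^{\nu_k+1}\le\frac{(\nu_k+1)\delta}{\phi_k}.
\]
Hence $\Delta_k\le\delta(1+\nu\Delta_k/\phi_k)$. If $\Delta_j\le2\delta$ for all $j<k$, then $\phi_k\ge\phi_0-2J\delta\ge\frac78\phi_0$, and so
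\begin{equation}\label{loss}
\Delta_k\le\frac\delta{1-\frac87u}\le\delta\Big(1+\frac{16}{13}u\Big)\le2\delta .
\end{equation}
By induction, \eqref{loss} holds for all $k<J$.

\emph{The steps $2J\le k<8J$.} Here $\nu_k\ge\nu-D/4\ge\nu/2$. Put $y=\Delta_{k+1}/\delta$, which lies in $[0,1]$ by \eqref{exact}. From \eqref{step2} and \eqref{elem},
\[
\Delta_k\le\delta\Big(\frac{\phi_{k+2}}{\phi_{k+1}}\Big)^{\nu_k}\le\delta\Big(1-\frac{\Delta_{k+1}}{\phi_0}\Big)^{\nu/2}\le\frac\delta{1+uy/2}.
\]
The function $y+(1+uy/2)^{-1}$ is increasing on $[0,1]$. Therefore
\begin{equation}\label{gain}
\Delta_k+\Delta_{k+1}\le\delta\Big(2-\frac u{2+u}\Big)\le\delta\Big(2-\frac{16}{33}u\Big).
\end{equation}
Group these $6J$ steps into $3J$ consecutive pairs. Adding \eqref{loss} for $k<J$, \eqref{exact} for $J\le k<2J$, and \eqref{gain} for each pair, we find
\begin{equation}\label{top}
\phi(q)-\phi(s_{8J})\le8J\delta+J\delta u\Big(\frac{16}{13}-\frac{16}{11}\Big)\le q-s_{8J}.
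\end{equation}

\emph{The remaining steps.} We claim that $\phi(s_{8J})-\phi(p)\le s_{8J}-p$. If $p\ge2$, then $s_{16J}=p$, and we sum \eqref{exact} over $8J\le k<16J$. If $p\le2-\delta$, then $s_{16J}=2$, and we add to this sum the inequality \eqref{step} with $(s,t)=(2,p)$. If $2-\delta<p<2$, we replace the last step of the sum by \eqref{step2} with $(s,t)=(2+\delta,p)$, for which $s^*\le2-\delta<p$. This proves the claim, and with \eqref{top} the theorem.
\end{proof}

\section{The semigroup approach---Proof of Theorem \ref{T2}}

\begin{proof}[Proof of Theorem \ref{T2}]
We keep the reductions of Section \ref{red}. Put $N=N_{r_*}(w)$ and $\epsilon=4(q-p)/q^2\in(0,1]$. Then $\tilde p=2-\epsilon$ satisfies $\tilde p/(2-\tilde p)=r_*$. Theorem \ref{T1} for the pair $(\tilde p,2)$ and H\"older's inequality give, for Lipschitz $v$,
\[
\|v\|_2^2-\|v\|_{\tilde p}^2\le\epsilon N\int|\nabla v|^2,\qquad\|v\|_{\tilde p}^2\le N\int\rho v^2 .
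\]
Adding them, we obtain
\begin{equation}\label{schr}
\int\big(\epsilon|\nabla v|^2+\rho v^2\big)\ge\frac1N\int v^2 .
\end{equation}

Let $f$ be smooth and positive on $\overline\Sigma$, and let $P_t$ be the Neumann semigroup of $\mathbf L_w$. As in \cite{LLR}, consider $f_t=(P_tf^p)^{1/p}$. The gradient bound $|\nabla P_th|\le P_t|\nabla h|$ holds because $H\ge0$ and $\Sigma$ is convex (see \cite{Wang}). With H\"older's inequality it gives $|\nabla f_t|^p\le P_t|\nabla f|^p$. Hence $\|\nabla f_t\|_q\le\|\nabla f\|_q$.

For $t>0$, the function $f_t$ is smooth on $\overline\Sigma$ and solves
\[
\partial_tf_t=\mathbf L_wf_t+(p-1)\frac{|\nabla f_t|^2}{f_t},\qquad\partial_\eta f_t=0 .
\]
Let $g=|\nabla f_t|$. Bochner's formula and the inequality $\|\nabla^2f_t\|_F\ge|\nabla g|$ give, almost everywhere,
\begin{align*}
\tfrac12(\partial_t-\mathbf L_w)g^2&\le-|\nabla g|^2-\rho g^2+(p-1)\Big(\frac{2g\,\nabla g\cdot\nabla f_t}{f_t}-\frac{g^4}{f_t^2}\Big)\\
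&\le(p-2)|\nabla g|^2-\rho g^2 .
\end{align*}
Also $\partial_\eta g^2\le0$, since $\Sigma$ is convex. Multiply by $(g^2+\tau)^{(q-2)/2}$, integrate by parts, and let $\tau\downarrow0$. Using \eqref{schr} with $v=g^{q/2}$, we get
\[
\frac1q\frac d{dt}\int g^q\le-\int\big((q-p)g^{q-2}|\nabla g|^2+\rho g^q\big)\le-\frac1N\int g^q .
\]
Thus $\|\nabla f_t\|_q\le e^{-t/N}\|\nabla f\|_q$. Finally,
\[
-\frac d{dt}\|f_t\|_q^2=2(q-p)\|f_t\|_q^{2-q}\int f_t^{q-2}g^2\le2(q-p)e^{-2t/N}\|\nabla f\|_q^2 .
\]
Since $f_t\to\|f\|_p$ as $t\to\infty$, integration over $(0,\infty)$ completes the proof.
\end{proof}

\section{Optimality of the exponents---Proof of Theorem \ref{T3}}

\begin{proof}[Proof of Theorem \ref{T3}]
We describe a weight on $\mr$ by its potential $V=x^2/2-\log w$, so that $H=V''$.

\emph{The first bound in \eqref{low}.} For small $\tau>0$, let $\kappa=\tau^{-2}$ and $V(x)=\kappa(e^{-\tau x}+\tau x)$. Then $H=e^{-\tau x}$, and $\kappa e^{-\tau x}$ has the Gamma distribution with parameter $\kappa$. Put $z=x-\int x\,d\mu_w$. Each moment of $z$ stays bounded as $\tau\to0$. Stirling's expansion of $\log\Gamma$ and its derivatives gives
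\begin{gather*}
\int z^2d\mu_w=1+\frac{\tau^2}2+O(\tau^4),\quad\int z^3d\mu_w=\tau+O(\tau^3),\quad\int z^4d\mu_w=3+O(\tau^2),\\
M_r(w)=\kappa\Big(\frac{\Gamma(\kappa-r)}{\Gamma(\kappa)}\Big)^{1/r}=1+\frac{r+1}2\tau^2+O(\tau^4).
\end{gather*}
Fix $b>0$, let $a=b+\frac13$, and take
\[
f=1+Z,\qquad Z=a\tau\Big(z+\frac{b\tau}2\Big(z^2-\int z^2d\mu_w\Big)\Big).
\]
Then $Z$ has mean zero. Up to errors $O(\tau^5)$, its next three moments are
\[
m_2=a^2\tau^2\Big(1+\frac{(1+b)^2}2\tau^2\Big),\qquad m_3=(1+3b)a^3\tau^4=3a^4\tau^4,\qquad m_4=3a^4\tau^4 .
\]
Up to errors of the same order, Taylor's formula gives, for $s\ge1$,
\begin{align*}
\|f\|_s^2&=1+(s-1)m_2+(s-1)(s-2)\Big(\frac{m_3}3+\frac{s-3}{12}m_4-\frac{s-1}4m_2^2\Big)\\
&=1+(s-1)m_2+\tfrac12(s-1)(s-2)a^4\tau^4,\\
\|f'\|_q^2&=a^2\tau^2\big(1+(q-1)b^2\tau^2\big).
\end{align*}
The terms of order $\tau^2$ on the two sides of \eqref{main} agree. Comparing those of order $\tau^4$, we obtain
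\[
(1+b)^2+(p+q-3)a^2\le r+1+2(q-1)b^2 .
\]
Equivalently, $r\ge-(q-p)b^2+\frac23(p+q)b+\frac19(p+q-3)$. The choice $b=\frac{p+q}{3(q-p)}$ gives the first bound.

\emph{The second bound in \eqref{low}.} Let $\kappa=2r+1$ and $V=\kappa\log\cosh x$, so that $H=\kappa\cosh^{-2}x$. Since $\cosh x\le e^{|x|}$,
\[
M_r(w)=\frac1\kappa\bigg(\frac{\int_\mr(\cosh x)^{-1}dx}{\int_\mr(\cosh x)^{-\kappa}dx}\bigg)^{1/r}\le\frac1\kappa\Big(\frac{\pi\kappa}2\Big)^{1/r}.
\]
Take $f_R(x)=e^{\kappa x/q}\chi(x/R)$ with $0\ne\chi\in C_c^\infty(1,2)$. As $R\to\infty$,
\[
\|f_R\|_q\to\infty,\qquad\|f_R\|_p\to0,\qquad\frac{\|f_R'\|_q}{\|f_R\|_q}\to\frac\kappa q .
\]
So \eqref{main} forces $1\le(q-p)M_r(w)\kappa^2/q^2$, which implies the second bound.

\emph{Part (ii).} Suppose that the inequality holds. Apply it to $1+\tau g$ with $g\in C_c^\infty(\mr^n)$ and let $\tau\to0$. This gives $(q-p)\operatorname{Var}_{\mu_w}(g)\le C\|\nabla g\|_q^2$. By a cutoff argument, the same holds for $g=e^{bx_1}$, that is,
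\[
(q-p)\big(e^{2b^2}-e^{b^2}\big)\le Cb^2e^{qb^2}.
\]
For $q<2$ this fails when $b$ is large.
\end{proof}

\section{Applications---Proofs of Corollaries \ref{C1} and \ref{C2}}

\begin{proof}[Proof of Corollary \ref{C1}]
(i) Since $H^{-1}$ is bounded, the supremum defining $M_r(w)$ is attained at some $e$. Suppose that $M_r(w)=1/(1+K_w)$. As $r<\infty$, the continuous function $\langle H^{-1}e,e\rangle\le1/(1+K_w)$ must equal $1/(1+K_w)$ everywhere. Because $H\ge(1+K_w)\mathbb I$, this means $He=(1+K_w)e$.

Now let $w$ be homogeneous. Then $\nabla^2\log w$ is homogeneous of degree $-2$, so $K_w=0$ by scaling. The condition $He=e$ says that $\partial_e\log w$ is constant. This function is homogeneous of degree $-1$, so it is zero.

(ii) Here $\langle H^{-1}e,e\rangle=\sum_ie_i^2\,x_i^2/(x_i^2+\alpha_i)$, and the formula for $M_r(w)$ follows from the triangle inequality. Next, $x_i^2/(x_i^2+\alpha_i)\le x_i/(2\sqrt{\alpha_i})$. For $k=\max\{r,2\}$, integration by parts gives
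\[
\int x_i^k\,d\mu_w=(\alpha_i+k-1)\int x_i^{k-2}\,d\mu_w\le(\alpha_i+k-1)\|x_i\|_k^{k-2}.
\]
Hence $\|x_i\|_r^2\le\alpha_i+k-1\le\alpha_i+r$, which gives the stated bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C2}]
By infimal convolution and mollification, $\varphi$ is an almost everywhere limit of smooth even convex functions bounded below by $\varphi(0)$. By dominated convergence we may therefore assume that $\varphi$ is smooth.

For $\tau>0$ let $U_\tau(t)=(t^2+\tau^2)^{\gamma/2}/\gamma$, and let $w_\tau$ be the weight with
\[
d\mu_{w_\tau}\propto\exp\Big(-\sum_iU_\tau(x_i)-\varphi(x)\Big)dx .
\]
Since $U_\tau''(t)\ge(\gamma-1)(t^2+\tau^2)^{\gamma/2-1}$, this weight satisfies \eqref{H}, and
\[
\langle H^{-1}e,e\rangle\le\frac1{\gamma-1}\sum_ie_i^2\,(x_i^2+\tau^2)^{1-\gamma/2}.
\]
Marginals of log-concave functions are log-concave \cite{Pre}. So the density of $x_i$ is $e^{-U_\tau(t)}$ times an even log-concave function, and such a function is nonincreasing in $|t|$. Consequently the mean of a nondecreasing function of $|x_i|$ is at most its mean under the probability measure proportional to $e^{-U_\tau(t)}dt$. With $r=r(p,q)\ge1$, the triangle inequality now yields
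\[
\limsup_{\tau\to0}M_r(w_\tau)\le\frac1{\gamma-1}\big\|Y^{2/\gamma-1}\big\|_{L^r(\sigma)},
\]
where $Y=|t|^\gamma$ and $\sigma$ is the probability measure proportional to $e^{-|t|^\gamma/\gamma}dt$.

For $\gamma=2$ the right side equals $1$. For $\gamma<2$, integration by parts gives $\int Y^kd\sigma=(1+\gamma(k-1))\int Y^{k-1}d\sigma$ when $k\ge1$. Hence
\[
\|Y\|_{L^k(\sigma)}\le\max\{1,\,1+\gamma(k-1)\}\qquad\text{for all }k>0 .
\]
For $k=r(2/\gamma-1)$ this is at most $r$. Thus $\limsup_{\tau\to0}M_r(w_\tau)\le r^{2/\gamma-1}/(\gamma-1)$. Applying Theorem \ref{T1} to $w_\tau$ and letting $\tau\to0$ proves the first inequality. Taking $q=2$ and using $p^{2/\gamma-1}\le2$ gives \eqref{LO}.
\end{proof}

\end{document}
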